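# The cost of subset simulation with preset thresholds when the design point turns

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset simulation is usually credited with a cost of order $L^r$, $r\le3$, where $L=\log(1/P_F)$. We test this in the limit of weak Gaussian input, for the version in which thresholds and proposals are preset and each sample that reaches a threshold starts one Markov chain. Consider conditional sampling with a scalar spread, applied to any smooth problem whose intermediate design points are unique, nondegenerate and not on one ray. We prove that chains of bounded length require a power of $1/P_F$ system analyses. If longer chains are allowed, with equal effort and equal conditional probability $p_0\le1/3$ at every level, the cost is at least $L^{5/2-o(1)}$. The exponent $5/2$ is attained for a linear demand against a smooth convex capacity. For the modified Metropolis algorithm with arbitrary proposals, we construct a sequence of two-component parallel systems with convex failure regions on which such equal-effort designs cost at least $L^{3-o(1)}$.

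*Keywords:* Subset simulation; Design point; Modified Metropolis algorithm; Conditional sampling; Lower bound; Time reversal

## 1. Introduction

Let $\theta\in\mathbb R^n$ have the standard Gaussian distribution $q$, and consider the failure probability

$$P_F=P(Y(\theta)\ge1),\qquad Y(\theta)=g(\theta/\beta).\tag{1}$$

Letting $\beta\to\infty$ is the usual asymptotic regime of reliability theory. For a structure driven by discretized white noise, it amounts to lowering the spectral intensity. Write $L=\log(1/P_F)$.

Subset simulation, due to Au and Beck [1], approaches the failure region through nested intermediate regions, each explored by short Markov chains. Treating different chains as uncorrelated, they estimated in their Eq. (36) that a coefficient of variation (c.o.v.) $\delta$ takes about

$$N_T\propto L^r/\delta^2,\qquad r\le3,\tag{2}$$

system analyses. With independent conditional samples one has $r=2$ [2].

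Bounds for actual chains are available from sequential Monte Carlo theory. For $m$ levels and mixing time $t_{\rm mix}$, Le Fay, Chopin and Vihola [3] obtain a cost of order $m^2t_{\rm mix}/\delta^2$. This is $L^3/\delta^2$ when $m$ and $t_{\rm mix}$ are both of order $L$. They also give a lower bound, as $\delta\to0$, for specially constructed kernels. Numerical studies show that subset simulation can be led to the wrong part of the failure region, and that the form of $g$ matters [4,5]. The results closest to ours concern splitting for Markov processes, where the variance grows exponentially if the most likely intermediate states are off the optimal path [6,7]. There the model dictates the dynamics. In subset simulation the user chooses the dynamics, so a lower bound has to withstand tuning.

We show that Eq. (2) can fail even when every intermediate region is convex. The obstacle is that the design point changes direction faster than the samples can follow. For the procedure of Section 2, the results are as follows.

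1. With conditional sampling and chains of bounded length, any change of direction of a smooth, nondegenerate design point forces a cost of at least $P_F^{-c}$ (Proposition 2).
2. For every bound on the chain length, some parallel system forces a cost $P_F^{-c}$ on the modified Metropolis algorithm, whatever its proposals (Proposition 3).
3. Allow longer chains, with the same effort and conditional probability at each level. The best exponent is then at least $5/2$ in the first situation, with equality in a convex class. It is exactly $3$ on a sequence of parallel systems (Propositions 4 and 5).

## 2. Subset simulation procedure

Put $F(y)=\{Y\ge y\}$ and $\pi^y=q(\cdot\mid F(y))$. For thresholds $y_1<\dots<y_m=1$, write $F_i=F(y_i)$, $\pi_i=\pi^{y_i}$ and $F=F_m$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Markov chains

The level-$i$ kernel $K_i$ generates a candidate and moves to it if it lies in $F_i$. Otherwise it stays put. We consider two ways to generate the candidate.

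*Modified Metropolis (MM)* [1]. Each component independently makes a Metropolis move for the standard normal density. Each component may have its own symmetric proposal.

*Conditional sampling (CS)* [8,9], also called the preconditioned Crank–Nicolson method. The candidate is

$$\rho\theta+\sigma\xi,\qquad \xi\sim q,\quad 0<\sigma\le1,\quad \rho=\sqrt{1-\sigma^2}.\tag{3}$$

Proposals and spreads $\sigma$ may vary with the level. In both cases $K_i$, extended as the identity outside $F_i$, is reversible with respect to $q$.

### 2.2. Estimator and cost

Level 0 consists of $N$ independent samples from $q$. For $1\le i<m$, each level-$(i-1)$ sample in $F_i$ seeds a chain with kernel $K_i$. The states of that chain at the times in a finite set $J_i\subset\{0,1,\dots\}$ are level-$i$ samples. Let $s_i=|J_i|\ge2$, and call $\ell_i=\max J_i$ the chain length. The product of the observed conditional frequencies is

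$$\tilde P_F=\frac{\#\{\text{level-}(m-1)\text{ samples in }F\}}{Ns_1\cdots s_{m-1}}.\tag{4}$$

This version is also known as generalized splitting [10]. As in the analysis of [1, Section 6], the thresholds are set before the run, and so are all other parameters. They may depend on $g$ and $\beta$ in any way.

The *cost* $N_T$ is $N$ plus the expected number of Markov steps. The *depth* is $D=\sum_i\ell_i$.

By induction, the level-$i$ states at any given time have mean counting measure $Ns_1\cdots s_{i-1}P(F_i)\pi_i$. Since $s_i\le2\ell_i$, each level has at most $2N_T$ samples on average. At level $m-1$ this gives $2^{m-1}P_F\le2N_T$, that is,

$$m\le2+\log_2(N_T/P_F).\tag{5}$$

## 3. Basic idea: the backward chain

Each sample counted in Eq. (4) has an ancestral *line*. It consists of a level-0 sample followed by $j_i\in J_i$ steps at each level $i$. The *crossing state* of a line at $y\le1$ is its level-$(i-1)$ sample, where $i$ is the first index with $y_i\ge y$. This state lies in $F(y)$.

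The *backward chain* is defined as follows. Choose the $j_i$ independently and uniformly from $J_i$. Start from $\pi_m$, take $j_{m-1}$ steps of $K_{m-1}$, then $j_{m-2}$ steps of $K_{m-2}$, and so on. Read in reverse, this is a random line, whose law we call $P^*$. That time reversal identifies the paths which carry an estimator is a familiar principle in statistical physics [11].

Fix an interval $I\subset(-\infty,1]$, a finite set $\mathcal M\subset I$, and sets $S(y)$ with $\pi^y(S(y))\ge1-\eta$ for $y\in I$. Call a line *regular* if

- for each $i$ with $y_i\in I$, the states produced by its level-$i$ steps lie in $S(y_i)$, and
- for each $y\in\mathcal M$, its crossing state at $y$ lies in $S(y)$.

**Proposition 1.** *$\tilde P_F$ is unbiased, and for every $\varepsilon>0$,*

$$P(\tilde P_F\ge\varepsilon P_F)\le(2|\mathcal M|+1)N_T\,\eta+P^*(\text{regular})/\varepsilon.\tag{6}$$

**Proof.** For fixed $(j_i)$, the mean measure of the lines is $Nq(d\theta_0)\prod_tK_{i(t)}(\theta_{t-1},d\theta_t)$, restricted to paths whose level-$(i-1)$ sample is in $F_i$ for every $i$. By reversibility, we may start from the last state and run the kernels in the opposite order. The regions are nested and $K_i$ never leaves $F_i$, so the only restriction that remains is that the last state be in $F$. Hence the lines in any set $G$ contribute $P_FP^*(G)$ to $E\tilde P_F$. This proves unbiasedness.

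By the form of the mean measures in Section 2.2, the expected number of steps in the run that violate the first condition is at most $N_T\eta$. For $y\in\mathcal M$, the expected number of samples of the relevant level in $F(y)\setminus S(y)$ is at most $2N_T\eta$. If there are no such steps or samples, every line is regular. Markov's inequality for the contribution of the regular lines gives Eq. (6). $\square$

We will take $S(y)$ to be the ball of radius $R$ about the design point $\beta x(y)$, the point of $F(y)$ nearest the origin. Suppose that $|x(y)|\le C$ and

$$|x|^2\ge|x(y)|^2+c_0|x-x(y)|^2\quad\text{whenever }g(x)\ge y.\tag{7}$$

For closed convex regions this always holds with $c_0=1$. Suppose also that $F(y)$ contains a ball of radius $1/\beta$ centered within $C/\beta$ of $\beta x(y)$. That ball gives $P(F(y))\ge c\beta^{-n}e^{-\beta^2|x(y)|^2/2}$. Integrating the Gaussian density with Eq. (7) then shows that we may take

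$$\eta=C\beta^ne^{-c_0R^2/4}.\tag{8}$$

## 4. Lower bounds

### 4.1. Conditional sampling

Call a measurable $g$ a *turning problem* if $\{g\ge1\}$ has nonempty interior and there is a continuous curve $x(y)\ne0$, $y\in I=[y_a,y_b]$, $y_b\le1$, such that:

- $g(x(y))=y$, and Eq. (7) holds on $I$ for some $c_0>0$;
- $g$ is $C^2$ near the curve, with nonzero gradient on it;
- $x(y_a)$ and $x(y_b)$ have different directions.

For such a problem, $c\beta^2\le L\le C\beta^2$ when $\beta$ is large.

**Proposition 2.** *For each turning problem there are $c,C>0$ with the following property. For all $\beta\ge C$, all $\varepsilon>0$, and every procedure of Section 2 with CS kernels,*

$$P(\tilde P_F\ge\varepsilon P_F)\le\beta^C\,(N_T+1/\varepsilon)\,e^{-c\beta^2/\kappa^2},\qquad\kappa=1+D/\beta^2.\tag{9}$$

*In particular, for each bound on the chain lengths there is $c'>0$ such that $N_T\le P_F^{-c'}$ implies $P(\tilde P_F<P_F^{1+c'})\to1$ as $\beta\to\infty$.*

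**Proof.** The last assertion follows from Eq. (9), since Eq. (5) makes $\kappa$ bounded. To prove Eq. (9) we may assume $\kappa\le\beta$, as it is trivial otherwise.

Take $R=c_1\beta/\kappa$ and $\mathcal M=\{y_a,y_b\}$. The small constant $c_1$ is chosen last, and the constants appearing before that choice do not depend on it. The Lagrange condition makes $\nabla g(x(y))$ a positive multiple of $x(y)$. Smoothness supplies the small ball needed for Eq. (8). It remains to bound $P^*(\text{regular})$.

Condition on $(j_i)$. Let $X_0,\dots,X_{t_1}$, $t_1\le D$, be the backward chain from its crossing state at $y_b$ to its crossing state at $y_a$. Step $t$ uses a noise $\xi_t$, a threshold $y\in I$ and parameters $\rho,\sigma$. Put $\theta^*=\beta x(y)$. We usually suppress the dependence on $t$. Define

$$\psi(\theta)=\Big\langle\frac{x(y_a)}{|x(y_a)|},\frac{\theta}{|\theta|}\Big\rangle.$$

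On a regular line, $\psi(X_{t_1})-\psi(X_0)\ge c_2>0$.

*Step 1: the acceptance set.* Call step $t$ *active* if $X_{t-1}\in S(y)$ and $(1-\rho)|X_{t-1}|\le2R$. In that case $\rho\ge1/2$, and every candidate with $|\xi|\le R$ lies within $4R$ of $\theta^*$. Set

$$e=\frac{X_{t-1}}{|X_{t-1}|},\qquad w=R\beta\frac\sigma\rho\nabla\psi(X_{t-1}),\qquad\tau=\frac{C_1R^2\sigma}{\beta}.$$

Then $w\perp e$ and $|w|\le CR\sigma$. Within $4R$ of $\theta^*$, the unit vector $\nabla Y/|\nabla Y|$ differs from $e$ by at most $CR/\beta\le1/2$. Its inner product with $\tau e-w$ is therefore at least $\tau/2-CR|w|/\beta$, which is nonnegative for a suitable $C_1$. So $Y$ is nondecreasing in the direction $\tau e-w$ on that ball. Let

$$A_t=\{\xi+\lambda(\tau e-w):\ |\xi|\le R,\ \rho X_{t-1}+\sigma\xi\in F(y),\ \lambda\ge0\}.$$

For an inactive step, put $A_t=\emptyset$ and $w=0$. We claim that

$$\text{if }X_{t-1}\in S(y)\text{ and }|\xi_t|\le R,\text{ then step }t\text{ is accepted exactly when }\xi_t\in A_t.\tag{10}$$

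For an active step this follows from the monotonicity just shown. For an inactive step the candidate has norm less than $|X_{t-1}|-R\le|\theta^*|$, so it is rejected.

*Step 2: an exponential moment.* Condition on the past before an active step, and let $p(u)=P(\xi+ue\in A_t)$. Since $A_t+\tau e-w\subset A_t$,

$$E\big[1_{A_t}(\xi)\exp(\langle w,\xi\rangle-|w|^2/2)\big]=P(\xi+w\in A_t)\le p(\tau).$$

By the Cauchy–Schwarz inequality, $p'(u)=E[\langle e,\xi\rangle1_{A_t}(\xi+ue)]\le\sqrt{p(u)}$. With $B=\beta\sigma$, we have $\sqrt p-Bp\le1/(4B)$. Thus the derivative of $\exp(-Bu)p(u)$ is at most $1/(4B)$ for $u\ge0$, and

$$\exp(-B\tau)\,p(\tau)\le p(0)+\frac{\tau}{4B}=p(0)+\frac{C_1R^2}{4\beta^2}.$$

Define

$$Z=\sum_t1_{A_t}(\xi_t)\big(\langle w,\xi_t\rangle-|w|^2/2-\beta\sigma\tau\big).$$

The exponential of each term has conditional mean at most $1+C_1R^2/(4\beta^2)$. Hence

$$E\exp(Z)\le\exp(C\kappa R^2).\tag{11}$$

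*Step 3: $Z$ is large on regular lines.* Let $G$ be the event that the line is regular, all $|\xi_t|\le R$, and $\sum_t|\xi_t|^2\le4(n+1)\kappa\beta^2$. Since $E\exp(|\xi|^2/4)=2^{n/2}$,

$$P^*(\text{regular})\le P^*(G)+C\beta^3e^{-R^2/4}+e^{-\beta^2}.\tag{12}$$

An accepted step satisfies

$$|X_t|^2-|X_{t-1}|^2=-\sigma^2|X_{t-1}|^2+2\rho\sigma\langle X_{t-1},\xi_t\rangle+\sigma^2|\xi_t|^2\le-\tfrac12\sigma^2|X_{t-1}|^2+3|\xi_t|^2.$$

On $G$ we have $c\beta\le|X_t|\le C\beta$. Summing over the accepted steps therefore gives $T:=\sum_{\rm accepted}\sigma^2\le C\kappa$.

Since $\psi$ is homogeneous of degree zero, an accepted step on $G$ also satisfies

$$\psi(X_t)=\psi\Big(X_{t-1}+\frac\sigma\rho\xi_t\Big)\le\psi(X_{t-1})+\frac{\langle w,\xi_t\rangle}{R\beta}+\frac{C\sigma^2R^2}{\beta^2}.$$

Sum this and use Eq. (10). On $G$,

$$Z\ge c_2R\beta-CR^2T\ge c_2R\beta-C\kappa R^2.$$

Now $\kappa R^2=c_1R\beta$. For small $c_1$, Eq. (11) and Markov's inequality give $P^*(G)\le e^{-c_2R\beta/2}$. Eqs. (6), (8) and (12) finish the proof. $\square$

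An orthogonal projection of a CS move is again a CS move. So the constants in Proposition 2 are unchanged if the problem is embedded in any higher dimension.

### 4.2. Modified Metropolis algorithm

The preceding proof uses the rotational symmetry of Eq. (3), which MM lacks. We now construct systems whose design point oscillates too quickly for any choice of proposals.

Take $n=2$, since components on which $g$ does not depend play no role. Put $u=(x_1+x_2)/\sqrt2$ and $v=(x_1-x_2)/\sqrt2$. For $0<\alpha\le1$, let

$$z(y)=\frac\alpha4\sin\frac{2y}{\alpha^2},\qquad\chi_\pm(y)=y\pm\alpha z(y).$$

Then $\chi_\pm'\in[1/2,3/2]$. Define the two-component parallel system

$$g_\alpha=\min\{\chi_+^{-1}(u+\alpha v),\ \chi_-^{-1}(u-\alpha v)\}.$$

It is nondecreasing in $x_1$ and $x_2$, and Lipschitz uniformly in $\alpha$. Its regions are the convex wedges

$$\{g_\alpha\ge y\}=\{u\ge y+\alpha|v-z(y)|\}.\tag{13}$$

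**Proposition 3.** *There are absolute constants $\alpha_0,c,C>0$ with the following property. Let $g=g_\alpha$, $\alpha\le\alpha_0$ and $\beta\ge C$. Every procedure of Section 2 with MM or CS kernels and depth $D\le c\beta^2/\alpha^2$ satisfies*

$$P(\tilde P_F\ge\varepsilon P_F)\le\beta^C\,(N_T+1/\varepsilon)\,e^{-c\alpha^2\beta^2},\qquad\varepsilon>0.\tag{14}$$

**Proof.** We may assume $\alpha\beta\ge1$ and $N_T\le e^{\beta^2}$, as Eq. (14) is otherwise trivial. Take $I=[1/2,1]$. For $y\in I$, every point of the wedge (13) satisfies

$$y(u-y)+z(v-z)\ge(\alpha y-|z|)\,|v-z|\ge0,\qquad z=z(y).$$

So $x(y)$ is the vertex $(u,v)=(y,z(y))$, and Eq. (7) holds with $c_0=1$. The wedge contains the cone $u-y\ge|v-z|$. Hence Eq. (8) holds uniformly in $\alpha$, and $\beta^2/2\le L\le\beta^2$. By Eq. (5), $m\le4\beta^2$.

Let $\mathcal M$ consist of the points of $I$ where $|z|=\alpha/4$. They are $\pi\alpha^2/2$ apart. Take $R=\alpha\beta/12$, and let $S_0,\dots,S_\nu$ be the corresponding balls, in increasing order of $y$. For small $\alpha_0$, we have $\nu\ge1/(4\alpha^2)$ and $|\mathcal M|\le\beta^2$.

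The first coordinate of $x(y)$ is $(y+z(y))/\sqrt2$. It is at least $1/3$, and it changes by at least $\alpha/3$ between neighboring points of $\mathcal M$. Therefore the ranges of $U(\theta)=\theta_1^2/2$ on neighboring balls are intervals separated by at least $\alpha\beta^2/24$.

For a kernel $Q$, write $Q_\lambda f=e^{-\lambda U}Q(e^{\lambda U}f)$. Appendix A.1 shows that, on $L^2(q)$,

$$\|(K_i^j)_\lambda\|\le\exp(C|\lambda|+Cj\lambda^2),\qquad|\lambda|\le1/8.\tag{15}$$

Condition on $(j_i)$, and let $Q^{(k)}$ be the kernel of the backward chain from crossing $k+1$ to crossing $k$. We have

$$1_{S_{k+1}}Q^{(k)}1_{S_k}=(1_{S_{k+1}}e^{\pm\lambda U})\,Q^{(k)}_{\pm\lambda}\,(e^{\mp\lambda U}1_{S_k}).$$

For $\lambda>0$ and the appropriate sign, this operator has norm at most $e^{-\lambda\alpha\beta^2/24}\|Q^{(k)}_{\pm\lambda}\|$. The initial density $1_F/P_F$ has norm $e^{L/2}$, and each $K_i$ is a contraction. Multiplying these bounds gives

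$$P^*(\text{regular})\le\exp\Big(\frac L2-\frac{\lambda\beta^2}{96\alpha}+C\lambda m+C\lambda^2D\Big).$$

Choose $\lambda=288\alpha$. If $\alpha_0$ and $c$ are small, then $\lambda\le1/8$ and the right side is at most $e^{-\beta^2}$. Eqs. (6) and (8) give the result. $\square$

Given any bound on the chain lengths, Eq. (5) lets us fix $\alpha$ so that the depth condition holds whenever $N_T\le1/P_F$. The last assertion of Proposition 2 then holds for this one system under every choice of MM proposals.

## 5. Statistical properties of the uniform design

Eq. (2) refers to equal effort at all levels, with $P_F$ a power of the conditional probability $p_0$. Accordingly, a *uniform design* has integers $s=1/p_0\ge3$ and $k\ge1$ such that

$$P(F_i)=s^{-i}\quad(1\le i\le m),\qquad J_i=\{k,2k,\dots,sk\}.$$

Thus $k$ is the number of Markov steps per sample. The examples in [1] use $s=10$ and $k=1$. Here $D=sk(m-1)$ and $N_T=N(1+D/s)$. We study

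$$W=\delta^2N_T,$$

where $\delta$ is the c.o.v. of $\tilde P_F$. This quantity does not depend on $N$, and Eq. (2) reads $W\propto L^r$.

### 5.1. Coefficient of variation

Write $\|\cdot\|_i$ and $\langle\cdot,\cdot\rangle_i$ for the norm and inner product of $L^2(\pi_i)$. Let $h_i(\theta)$ be the expected number of samples counted in Eq. (4) that descend from a level-$i$ seed at $\theta$. Then

$$h_m=1,\qquad h_i=\sum_{j\in J_i}K_i^j\phi_i,\qquad\phi_i=1_{F_{i+1}}h_{i+1},\qquad\pi_i(h_i)=1.$$

Let $V_i$ be the second moment of that number when the seed has law $\pi_i$. Then $V_m=1$, $N\delta^2=sV_1-1$, and

$$V_i=V_{i+1}+\sum_{j,l\in J_i,\ j\ne l}\langle\phi_i,K_i^{|j-l|}\phi_i\rangle_i.$$

Each summand lies between $0$ and $\|h_{i+1}\|_{i+1}^2/s$. If $j-l$ is even, reversibility shows that the summand is at least $\pi_i(\phi_i)^2=s^{-2}$. There are at least $s^2/2-s\ge s^2/6$ such pairs. Hence $sm/6\le N\delta^2\le s^2m\max_i\|h_i\|_i^2$, and

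$$\frac{m(s+D)}6\le W\le s^2km^2\max_i\|h_i\|_i^2.\tag{16}$$

### 5.2. Upper bounds

**Proposition 4.** *Consider a uniform design with CS kernels of spread $\sigma_i=i^{-1/2}$.*

*(a) Suppose $Y$ is a positive multiple of $\theta_1-\Gamma(\theta_2,\dots,\theta_n)$, where $\Gamma$ is convex and $C^2$, $|\nabla\Gamma|\le\Lambda$ and $\operatorname{tr}\nabla^2\Gamma\le\Lambda$. Then for every $k$,*

$$W\le Ckm^2\exp(Cm/k^2).\tag{17}$$

*In particular, $k=\lceil\sqrt m\rceil$ gives $W\le CL^{5/2}$.*

*(b) If $g=g_\alpha$, a suitable $k$ of order $m$ gives $W\le CL^3$.*

*(c) If $g$ is linear, a suitable constant $k$ gives $W\le CL^2$.*

*The constants depend only on $s$ and, in (a), on $\Lambda$. They do not depend on $n$.*

**Proof.** We use a standard fact [12]. A Gaussian law with covariance $\sigma^2I$, conditioned on a convex set, satisfies the logarithmic Sobolev inequality

$$\operatorname{Ent}(G^2)\le2\sigma^2E|\nabla G|^2.\tag{18}$$

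Consequently $\operatorname{Var}G\le\sigma^2E|\nabla G|^2$, and $Ee^{t(G-EG)}\le e^{\sigma^2t^2/2}$ when $G$ is 1-Lipschitz.

Appendix A.2 shows that in all three cases the acceptance probability is at least a constant $a>0$ throughout $F_i$. Put $\mathcal E(f)=\langle f,(I-K_i)f\rangle_i$. By Appendix A.3, each bounded $f$ has a smoothing $\tilde f$ with

$$\|f-\tilde f\|_i^2\le\frac2a\mathcal E(f),\qquad\sigma_i^2\|\nabla\tilde f\|_i^2\le\frac2a\mathcal E(f).\tag{19}$$

If $f\ge0$, then also $\tilde f\ge0$ and $\pi_i(\tilde f)\le\pi_i(f)/a$.

The operator $K_i$ is positive semidefinite. Indeed, it is the compression to $F_i$ of the Gaussian kernel (3), whose eigenvalues are $\rho^j\ge0$, plus multiplication by the rejection probability.

(a) Appendix A.4 shows that raising the threshold changes norms only slightly:

$$\|f\|_{i+1}\le\|f\|_i+C_2\sqrt{\mathcal E(f)}\qquad\text{for bounded }f\ge0.\tag{20}$$

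Suppose that $\|h_i\|_i>\|h_{i+1}\|_{i+1}$. Let $f=s^{-1}\sum_{j\in J_i}K_i^jh_i$ and $d=\sqrt{\mathcal E(f)}$. Reversibility gives $\|h_i\|_i^2=\langle h_{i+1},f\rangle_{i+1}$. The Cauchy–Schwarz inequality and Eq. (20) then give

$$\|h_i\|_i\le\|f\|_{i+1}\le\|f\|_i+C_2d.$$

On the other hand, $\mu^{2k}(1+2k(1-\mu))\le1$ for $\mu\in[0,1]$. So the spectral theorem gives

$$\|h_i\|_i^2\ge\|f\|_i^2+2kd^2.$$

For $k\ge C_2^2$, these two inequalities imply $d\le2C_2\|f\|_i/k$ and $\|h_i\|_i\le3\|f\|_i$. For $k$ above a constant $k_0$, Eq. (19) now yields

$$\|f\|_i\le2\|\tilde f\|_i,\qquad\|\nabla\tilde f\|_i^2\le\frac{Cm}{k^2}\|\tilde f\|_i^2.$$

Since $\pi_i(f)=1$, Jensen's inequality and Eq. (18) give

$$\log(a\|\tilde f\|_i)\le\log\frac{\|\tilde f\|_i}{\pi_i(\tilde f)}\le\frac{\operatorname{Ent}(\tilde f^2)}{2\|\tilde f\|_i^2}\le\frac{Cm}{k^2}.$$

Thus at each level, either $\|h_i\|_i\le\|h_{i+1}\|_{i+1}$ or $\|h_i\|_i\le(6/a)e^{Cm/k^2}$. Induction from $h_m=1$ and Eq. (16) prove Eq. (17) for $k>k_0$. For $k\le k_0$, use $\|h_i\|_i^2\le s\|h_{i+1}\|_{i+1}^2$ and enlarge $C$.

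(b), (c) Suppose that $\operatorname{Var}_{\pi_i}G\le H\sigma_i^2\|\nabla G\|_i^2$ at every level. Eq. (19) then shows that $K_i$ has spectral gap at least $a/(4(1+H))$. For $k\ge2(1+H)\log(2s)/a$, it follows that

$$\|h_i\|_i^2\le1+\tfrac12\|h_{i+1}\|_{i+1}^2.$$

So $\|h_i\|_i^2\le2$ for all $i$, and $W\le2s^2km^2$.

In (b), Eq. (18) allows $H=m$. In (c), project onto the normal direction, so that $F_i=[b_i,\infty)$ with $b_i=-\Phi^{-1}(s^{-i})\ge c\sqrt i$. If $G(b_i)=0$, integration by parts gives $b_i\|G\|_i^2\le2\|G\|_i\|G'\|_i$. Hence $\operatorname{Var}_{\pi_i}G\le4b_i^{-2}\|G'\|_i^2$, and a constant $H$ suffices. $\square$

### 5.3. The exponent $r$

**Proposition 5.** *Let $\beta$ be large.*

*(a) For a turning problem, every uniform design with CS kernels has*

$$W\ge cL^{5/2}/(\log L)^{3/2},$$

*whatever $s$, $k$ and the spreads may be. For fixed $s$, it also has $W\ge L^{-C}\exp(cL/k^2)$.*

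*(b) Let $g=g_\alpha$ with $\alpha=C_0\sqrt{\log\beta}/\beta$, where $C_0$ is a sufficiently large absolute constant. Every uniform design with MM or CS kernels has*

$$W\ge cL^3/(\log L)^2.$$

**Proof.** Choose $N=\lceil sV_1-1\rceil$. Then $1/2\le\delta^2\le1$ and $N_T\le2W$. The Paley–Zygmund inequality gives $P(\tilde P_F\ge P_F/2)\ge1/8$.

In (a), Eq. (9) now implies $\beta^2/\kappa^2\le C\log(\beta W)$. For fixed $s$ we have $\kappa\le Ck$, which proves the second assertion.

For the remaining assertions we may assume $W\le L^3$. Eq. (16) gives $s\le6W$, so $m=L/\log s\ge cL/\log L$. In (a), the bound on $\kappa$ gives $D\ge cL^{3/2}/\sqrt{\log L}$. In (b), the right side of Eq. (14) with $\varepsilon=1/2$ is below $1/8$ when $C_0$ is large. So the depth condition must fail, and $D\ge cL^2/\log L$. In both cases $W\ge mD/6$ finishes the proof. $\square$

## 6. Examples

### 6.1. Example 1: ratio of demand to capacity

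Take a demand $x_1$ and a capacity $\max(1-x_2,1/4)$, where the floor only keeps the capacity positive. Following [1, Section 5.2], let $g$ be their ratio. For $y\in[1/2,1]$, the region $\{g\ge y\}$ is the intersection of the half-planes $x_1+yx_2\ge y$ and $x_1\ge y/4$. Its design point is

$$x(y)=\frac{y}{1+y^2}\,(1,y).$$

The capacity there is at least $1/2$, so $g$ is smooth nearby. This is a turning problem. By Proposition 2, CS chains of bounded length need at least $P_F^{-c}$ analyses.

If the thresholds are instead placed on the margin $x_1+x_2$, the final event changes by only an exponentially small fraction of its probability. Yet Proposition 4(c) then gives $W=O(L^2)$ with chains of bounded length. The choice between ratio and margin thus separates a power of $1/P_F$ from a power of its logarithm.

### 6.2. Example 2: convex capacity

Let $g(x)=x_1-\gamma(x_2)$ with $\gamma(t)=\log(1+e^t)$. The regions are convex translates of one another, so Eq. (7) holds and $x(y)$ is continuous on $[1/2,1]$. The design point is a positive multiple of $(1,-\gamma'(x_2))$. Since $\gamma'$ is positive and strictly increasing, this direction determines $x_2$, then $x_1$, and then $y$. So $g$ is a turning problem.

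Proposition 4(a) also applies, with $\Gamma=\beta\gamma(\theta_2/\beta)$ and $\Lambda=1$. For fixed $s$ and $\sigma_i=i^{-1/2}$, we obtain for every $k$

$$L^{-C}\exp(cL/k^2)\le W\le CkL^2\exp(CL/k^2).$$

The best uniform CS design has $W=L^{5/2+o(1)}$.

### 6.3. Discussion of results

The table collects the conclusions for uniform designs.

| Problem | Kernels | $W$ with fixed $s$ and $k$ | Best $W$ |
|---|---|---|---|
| Linear | CS | $O(L^2)$ for suitable $k$ | $O(L^2)$ |
| Any turning problem | CS | at least $P_F^{-c}$ | at least $L^{5/2-o(1)}$ |
| Example 2 | CS | at least $P_F^{-c}$ | $L^{5/2+o(1)}$ |
| $g_\alpha$, with $\alpha$ fixed and small | MM or CS | at least $P_F^{-c}$ if $sk\le c/\alpha^2$ | $O(L^3)$, using CS |
| $g_\alpha$ of Proposition 5(b) | MM or CS | at least $L^{3-o(1)}$ | $L^{3+o(1)}$, attained by CS |

The obstruction persists if the number of chains at each level is fixed, with seeds drawn uniformly with replacement from the samples in $F_i$, as in [13]. Let $\tilde P(F_i)$ be the running estimate. Weighted by $\tilde P(F_i)$, each level-$i$ state has mean measure $q$ restricted to $F_i$, and the weighted lines again have mean measure $P_FP^*$. The proof of Proposition 1 therefore bounds the probability that $\tilde P(F_i)\ge\varepsilon P(F_i)$ *for all* $i$, once its first term is divided by $\varepsilon$. With these changes Eq. (9) carries over, and so does Eq. (14) when $m\le4\beta^2$.

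The results are asymptotic, and the constants $c$ may be small. They do not contradict the good performance reported in [1] at $P_F\approx10^{-4}$.

## 7. Conclusions

With preset thresholds and chains of bounded length, convex regions and a unique design point do not guarantee a polylogarithmic cost. For conditional sampling, a smooth design point that turns forces a depth of at least $L^{3/2-o(1)}$ on any accurate procedure of polylogarithmic cost. For uniform designs this gives the exponent $5/2$, which is attained for a linear demand against a smooth convex capacity. On the parallel systems of Section 4.2, no choice of modified Metropolis proposals brings the exponent of a uniform design below the value 3 in Eq. (2).

Three cases are not settled here: thresholds or proposals adapted within the run, the modified Metropolis algorithm on a general turning problem, and the best exponent when the effort varies between levels.

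## Appendix A

### A.1. Proof of Eq. (15)

The argument is a form of Davies' method of exponential weights; see [14] for Markov chains. Let $K=K_i$, and put $\Delta=U(\theta')-U(\theta)$ for a transition from $\theta$ to $\theta'$. We first show that

$$\int K(\theta,d\theta')\,e^{t\Delta}\le3,\qquad0\le t\le3/4.\tag{A1}$$

Transitions that leave $\theta_1$ unchanged contribute at most 1. For MM, a proposed change of $\theta_1$ is retained with probability at most $\min(1,e^{-\Delta})$, so the other transitions contribute at most 1. For CS they contribute at most

$$(1-t\sigma^2)^{-1/2}\exp\Big(\frac{t\theta_1^2}2\Big[\frac{\rho^2}{1-t\sigma^2}-1\Big]\Big)\le2.$$

Now let $\zeta$ be complex with $|\zeta|<1/4$, and put $t=\operatorname{Re}\zeta$. The Cauchy–Schwarz inequality gives

$$|K_\zeta f(\theta)|^2\le\int K(\theta,d\theta')e^{(1/2+t)\Delta}\ \int K(\theta,d\theta')e^{-(1/2-t)\Delta}|f(\theta')|^2.$$

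Bound the first factor by Eq. (A1), integrate against $q$, and use reversibility and Eq. (A1) again. This gives $\|K_\zeta\|\le3$. The family $K_\zeta$ is holomorphic by the theorems of Fubini and Morera. Put $M=K^2$. For real $|\lambda|\le1/8$, Cauchy's estimates give

$$\|K_\lambda\|\le1+C|\lambda|,\qquad\|M_\lambda-M-\lambda B\|\le C\lambda^2,\qquad\|B\|\le C,$$

where $B$ is the derivative of $M_\lambda$ at 0.

Since $M_\lambda^*=M_{-\lambda}$, the operator $B$ is antisymmetric, so $\langle f,Bf\rangle=0$ for real $f$. Also $0\le M\le I$, so $\|Mf\|^2+\|Mf-f\|^2\le\|f\|^2$. Therefore

$$\|(M+\lambda B)f\|^2=\|Mf\|^2+2\lambda\langle Mf-f,Bf\rangle+\lambda^2\|Bf\|^2\le\|f\|^2+2\lambda^2\|Bf\|^2.$$

Thus $\|M_\lambda\|\le1+C\lambda^2$. Grouping the $j$ steps in pairs, with at most one left over, proves Eq. (15).

### A.2. Acceptance probability

Let $\theta^*$ be the point of $F_i$ nearest the origin. By convexity, $s^{-i}\le e^{-|\theta^*|^2/2}$. Since $1-\rho\le\sigma^2=1/i$,

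$$(1-\rho)|\theta^*|\le\sigma\sqrt{2\log s}.$$

For $\theta\in F_i$, the point $\rho\theta+(1-\rho)\theta^*$ also lies in $F_i$.

In case (b), the candidate is therefore accepted whenever $\xi-(1-\rho)\theta^*/\sigma$ lies in the cone $u\ge|v|$. This event has probability bounded below.

In case (a), rescale so that $Y=\theta_1-\Gamma$. This function is $(1+\Lambda)$-Lipschitz, so $Y(\rho\theta)\ge y_i-(1+\Lambda)\sigma\sqrt{2\log s}$. Write

$$Y(\rho\theta+\sigma\xi)-Y(\rho\theta)=\sigma\xi_1-\Xi,$$

where $\Xi$ is the increment of $\Gamma$ and is independent of $\xi_1$. The heat equation gives $E\Xi\le\Lambda\sigma^2/2$, and the Poincaré inequality gives $\operatorname{Var}\Xi\le\Lambda^2\sigma^2$. By Chebyshev's inequality, $P(\Xi\le2\Lambda\sigma)\ge1/2$. So we may take

$$a=\tfrac12\Phi\big(-2\Lambda-(1+\Lambda)\sqrt{2\log s}\big).$$

Case (c) follows with $\Gamma=0$.

### A.3. Proof of Eq. (19)

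Let $\mu_\theta$ be the law of $\rho\theta+\sigma\xi$ conditioned on $F_i$, and put $\tilde f(\theta)=\mu_\theta(f)$. This function is smooth and bounded. Let

$$\omega(\theta)=\int(f(\theta')-f(\theta))^2\mu_\theta(d\theta').$$

On $F_i$ we have $a\mu_\theta\le K_i(\theta,\cdot)$. Hence $\pi_i(\omega)\le2\mathcal E(f)/a$, and $\pi_i(\tilde f)\le\pi_i(f)/a$ if $f\ge0$. Jensen's inequality gives $|f-\tilde f|^2\le\omega$.

Differentiation gives

$$\nabla\tilde f(\theta)=\frac\rho{\sigma^2}\operatorname{Cov}_{\mu_\theta}(f(\theta'),\theta').$$

By Eq. (18), the covariance matrix of $\mu_\theta$ is at most $\sigma^2I$. So $\sigma^2|\nabla\tilde f|^2\le\operatorname{Var}_{\mu_\theta}f\le\omega$. Integrating against $\pi_i$ proves Eq. (19).

### A.4. Proof of Eq. (20)

Again take $Y=\theta_1-\Gamma$, and let $b_i=-\Phi^{-1}(s^{-i})\ge c\sqrt i$. The normal hazard rate at $b$ exceeds $b$, so $b_{i+1}-b_i\le(\log s)/b_i$.

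The Gaussian isoperimetric inequality [12] states that enlarging a set by a distance $t$ increases $\Phi^{-1}$ of its measure by at least $t$. The region $F_i$ contains the enlargement of $F_{i+1}$ by $(y_{i+1}-y_i)/(1+\Lambda)$. Therefore

$$y_{i+1}-y_i\le(1+\Lambda)(b_{i+1}-b_i)\le C\sigma_i.\tag{A2}$$

Put $G=\tilde f$. In the next two displays, norms and moments refer to $\pi^y$. The regions $F(y)$ are translates along the first axis, so a change of variables gives

$$\frac d{dy}\pi^y(G^2)=\pi^y(2G\,\partial_1G)-\operatorname{Cov}(G^2,\theta_1).$$

The entropy inequality and Eq. (18) give, for every real $t$,

$$t\operatorname{Cov}(G^2,\theta_1)\le\operatorname{Ent}(G^2)+\|G\|^2\log Ee^{t(\theta_1-E\theta_1)}\le2\|\nabla G\|^2+\tfrac12t^2\|G\|^2.$$

Hence $|\operatorname{Cov}(G^2,\theta_1)|\le2\|G\|\,\|\nabla G\|$, and so $\frac d{dy}\|G\|\le2\|\nabla G\|$. For $y_i\le y\le y_{i+1}$ we have $\pi^y\le s\pi_i$. Integrating in $y$ gives

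$$\|f\|_{i+1}\le\sqrt s\,\|f-\tilde f\|_i+\|\tilde f\|_i+2\sqrt s\,(y_{i+1}-y_i)\|\nabla\tilde f\|_i.$$

Eqs. (19) and (A2) now give Eq. (20).
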